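# Optimal Restarted Stochastic Gradient Methods for Min-Max Optimization without Knowing Either Player's Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted stochastic gradient methods achieve an $O(1/T)$ duality gap for nonsmooth strongly-convex strongly-concave (SCSC) min-max problems. They must be tuned using the curvatures $\mu,\lambda$ and the gradient bounds $B_1,B_2$ of the two players. We show that none of these four constants is needed. Suppose the feasible sets are compact with known diameters, and the stochastic subgradients are unbiased and almost surely bounded. After $T$ oracle calls, with probability $1-\delta$, our method has duality gap
$$O\Big(\Big(\frac{B_1^2}{\mu}+\frac{B_2^2}{\lambda}\Big)\frac{\log(1/\delta)}{T}\Big).$$
Up to an absolute constant, this is optimal even among methods that know all four constants. The relative scale of the players need not be known, and no $\log T$ or $\log\log T$ factor appears. The same method adapts separately to each player being convex, strongly convex, or uniformly convex of unknown degree. The main tool is an estimator of the duality gap that uses only stochastic subgradients.

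## 1 Introduction

We study **stochastic algorithms with no prior knowledge of the objective's constants** for the problem

$$\min_{x\in X}\max_{y\in Y}f(x,y),\tag{1}$$

where $f$ is convex in $x$, concave in $y$, and possibly nonsmooth. In applications such as distributionally robust learning, $x$ is a model and $y$ is a vector of weights. The two variables then have unrelated scales, and their constants are seldom available.

Stochastic descent ascent attains a duality gap of $O(1/\sqrt T)$ for (1) [10]. Yan, Xu, Lin, Liu and Yang [17, 18] extended the restart scheme of Hazan and Kale [5] to SCSC problems. From an initial gap of at most $\epsilon_0$, their method reaches gap $\epsilon$ with probability $1-\delta$ in
$$O\Big(\frac{(B_1+B_2)^2}{\min\{\mu,\lambda\}\,\epsilon}\,\log\frac{\log(\epsilon_0/\epsilon)}{\delta}\Big)$$
iterations. Its step sizes, radii and stage lengths depend on $\min\{\mu,\lambda\}$, $B_1$, $B_2$ and $\epsilon_0$. The leading constant can also exceed
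$$\mathcal K:=B_1^2/\mu+B_2^2/\lambda$$
by an arbitrary factor. For example, $B_1=\mu=1$ and $B_2^2=\lambda\to\infty$ give $\mathcal K=2$. Rescaling $y$ removes this loss, but the right rescaling depends on the unknown constants.

Adaptation to unknown curvature has mostly been studied for minimization. Juditsky and Nesterov [7] obtain it at the cost of a factor $\log T$, and Carmon and Hinder [1] reduce the cost to doubly logarithmic factors. Lawrence et al. [9] obtain a doubly logarithmic overhead in sample complexity by model selection. Recent adaptive methods for saddle-point problems and variational inequalities [6, 8] rely on a smooth coupling term or a Lipschitz operator.

Problem (1) adds a difficulty of its own. An analysis in one joint norm pairs the larger gradient bound with the smaller curvature. To obtain $\mathcal K$, a method must also learn how to weigh one player against the other. The observed gradient norms of each player can keep growing throughout the run, so this weight cannot be fixed after a warm-up.

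**In this paper**, we attain the rate $\mathcal K\log(1/\delta)/T$ under the assumptions of [17], using only the feasible sets and $\delta$. To our knowledge, no earlier method does so. The proof has two parts.

1. Both players can set their step sizes from one shared number, the current duality gap, and their own observed gradients.
2. At a fixed point, the duality gap splits into two minimization gaps, one for each player. Each can be estimated at its own scale, with no logarithmic overhead.

**Table 1:** Guarantees after $T$ oracle calls for nonsmooth problems. For minimization, $B$ is the gradient bound.

| Setting | Works | Constants supplied | Guarantee |
|---|---|---|---|
| Minimization | [7] | $B$, diameter | $O\big(B^2\log T/(\mu T)\big)$ in expectation |
| Minimization | [1] | $B$ | $B^2/(\mu T)$ up to doubly logarithmic factors, for fixed $\delta$ |
| SCSC | [17, 18] | $\min\{\mu,\lambda\},B_1,B_2,\epsilon_0$ | $O\Big(\frac{(B_1+B_2)^2\log(\log T/\delta)}{\min\{\mu,\lambda\}T}\Big)$ |
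| SCSC | This paper | Diameters | $O\big(\mathcal K\log(1/\delta)/T\big)$ |
| SCSC | Lower bound | All | $\Omega\big(\mathcal K\log(1/\delta)/T\big)$ |

Several ingredients come from earlier work. The restart framework and the link between best responses and duality gaps are from [17, 18]. The inner loop combines dual averaging [12], Cutkosky's gradient clipping [2], and a step size in the spirit of Polyak [15]. Judging a step size by the distance travelled appears in [1, 13]. Our analysis of that test is a drift argument in the style of [4]. We also use the median trick [11] and the sampling of gradients along a segment, as in [3].

## 2 Preliminaries

Norms are Euclidean, $\Pi_\Omega$ is the projection onto $\Omega$, and $\mathcal B(a,R)$ is a closed ball. We use the convention $0/0=0$. The symbols $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change from line to line.

For $z=(x,y)$ and $u=(u_x,u_y)$ in $Z=X\times Y$, let
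$$\Phi(z,u)=f(x,u_y)-f(u_x,y),\qquad \mathrm{Gap}(z)=\max_{u\in Z}\Phi(z,u).$$
Then $\Phi(z,u)=-\Phi(u,z)$, and
$$\mathrm{Gap}(x,y)=\Big[f(x,y)-\min_{X}f(\cdot,y)\Big]+\Big[\max_Y f(x,\cdot)-f(x,y)\Big].\tag{2}$$

We allow a defect in strong convexity, so that one analysis covers several kinds of curvature.

**Definition 1.** Let $\sigma>0$ and $\zeta\ge0$. A convex function $h$ on $\Omega$ is *$(\sigma,\zeta)$-convex* if, for all $w,w'\in\Omega$ and $t\in[0,1]$,
$$h(tw+(1-t)w')\le th(w)+(1-t)h(w')-t(1-t)\Big(\frac\sigma2\|w-w'\|^2-\zeta\Big).$$

Letting $t\downarrow0$ shows that every subgradient $g$ at $w'$ satisfies
$$h(w)\ge h(w')+\langle g,w-w'\rangle+\frac\sigma2\|w-w'\|^2-\zeta.\tag{3}$$
At a minimizer $w'$ we may take $g=0$.

**Assumption 1.** $X$ and $Y$ are compact convex sets with diameters $D_X,D_Y>0$, and $f$ is continuous and convex-concave. An oracle call at $(x,y)$ returns $(\mathcal G_x,\mathcal G_y)$. Conditionally on the past, their means are a subgradient of $f(\cdot,y)$ and a supergradient of $f(x,\cdot)$. Almost surely, $\|\mathcal G_x\|\le B_1$ and $\|\mathcal G_y\|\le B_2$.

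**Assumption 2.** Every $f(\cdot,y)$ is $(\mu,\zeta_1)$-convex, and every $-f(x,\cdot)$ is $(\lambda,\zeta_2)$-convex. Moreover, $\mu D_X\le2B_1$ and $\lambda D_Y\le2B_2$. We write $\zeta=\zeta_1+\zeta_2$.

The SCSC setting of [17] is the case $\zeta=0$. There, boundedness of the sets and both diameter inequalities are automatic: add (3) to its copy with $w$ and $w'$ exchanged. By (2), every $z\in Z$ satisfies
$$\mathrm{Gap}(z)\le B_1D_X+B_2D_Y\le2\mathcal K.\tag{4}$$

We use three standard facts about a martingale $M_j$ with $M_0=0$.

- A centered variable lying in an interval of length $2b$ has moment generating function at most $e^{t^2b^2/2}$ (Hoeffding).
- If the increments lie conditionally in intervals of length $2b$, then $\Pr(\max_{j\le n}M_j>t)\le e^{-t^2/(2nb^2)}$ (Azuma–Hoeffding).
- If the increments are vectors of norm at most $b$, then $\Pr(\|M_n\|>t)\le2e^{-t^2/(2nb^2)}$ [14, Theorem 3.5].

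## 3 Restarted Stochastic Gradient Methods with Estimated Duality Gaps

**The method.** Algorithm 1 estimates the gap of its current point and uses the estimate to set the step sizes. It then keeps whichever of the old and new points appears better. The integer $L$ controls the confidence.

**Algorithm 1** Restarted Method with Estimated Gaps

> **Input:** $z^0\in Z$ and an integer $L\ge8$. **For** $s=1,2,\dots$:
>
> 1. Set $N=2^s$, $a=z^{s-1}$ and $\hat\Delta=\widehat{\mathrm{Gap}}(a;N)$.
> 2. If $\hat\Delta\le0$, set $z^s=a$ and go to the next stage. Otherwise set $\eta=\hat\Delta/32$ and $n=LN$.
> 3. Set $m_0^x,m_0^y,H_0^x,H_0^y$ to zero. For $t=0,\dots,n-1$:
>    - Set $x_t=\Pi_X\big(a_x-\eta m_t^x/(H_t^x)^2\big)$ and $y_t=\Pi_Y\big(a_y-\eta m_t^y/(H_t^y)^2\big)$.
>    - Call the oracle at $z_t=(x_t,y_t)$, and set $g_t^x=\mathcal G_x$, $g_t^y=-\mathcal G_y$.
>    - For each player, set $H_{t+1}=\max\{H_t,\|g_t\|\}$ and $m_{t+1}=m_t+(H_t/H_{t+1})g_t$.
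> 4. Let $\bar z=\frac1n\sum_{t<n}z_t$. Set $z^s=\bar z$ if $\widehat{\mathrm{Gap}}(\bar z;N)<\hat\Delta$, and $z^s=a$ otherwise.

Following (2), the estimator is
$$\widehat{\mathrm{Gap}}(a;N)=\mathrm{Est}\big(f(\cdot,a_y),X,a_x,N\big)+\mathrm{Est}\big(-f(a_x,\cdot),Y,a_y,N\big).$$
The routine Est uses normalized subgradient runs on a convex function $h$. The run $\mathrm{NSG}(\Omega',\gamma,n)$ starts from $w_0=a$ and $H_0=0$. For $t<n$, it draws a stochastic subgradient $g_t$ of $h$ at $w_t$ and sets
$$H_{t+1}=\max\{H_t,\|g_t\|\},\qquad w_{t+1}=\Pi_{\Omega'}\big(w_t-\gamma g_t/H_{t+1}\big).$$

**Algorithm 2** $\mathrm{Est}(h,\Omega,a,N)$

> 1. Perform the following *search* $L$ times, and let $R$ be the $\lceil L/2\rceil$-th smallest output.
>    - Start with $R=\mathrm{diam}\,\Omega$ and $n=1$.
>    - While $n$ more calls keep this search within $N$ calls, perform a *trial*. Set $\ell=n/N$ and $\gamma=R/\sqrt N$, and run $\mathrm{NSG}(\Omega,\gamma,n)$.
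>    - If $\gamma+\max_{t\le n}\|w_t-a\|\le R\ell^2/4$, *accept* and halve $R$. Otherwise *reject* and double $n$.
>    - When the loop ends, output $R$.
> 2. With $n=LN$, run $\mathrm{NSG}(\Omega\cap\mathcal B(a,R),2R/\sqrt n,n)$, and let $\bar w=\frac1n\sum_{t<n}w_t$.
> 3. Query subgradients $g_1,\dots,g_n$ at independent uniform points of the segment $[\bar w,a]$. Return $\frac1n\sum_i\langle g_i,a-\bar w\rangle$.

**Convergence.** Assumptions 1 and 2 are in force unless stated otherwise. We first treat the inner loop and the estimator, then a single stage, and finally the whole method. The proofs are in Section 4.

**Lemma 1.** *Run Line 3 of Algorithm 1 with any $a\in Z$, $\eta>0$ and $n\ge1$. For every $\iota\ge1$, with probability at least $1-6e^{-\iota}$,*
$$\mathrm{Gap}(\bar z)\le\Big(\frac1{64}+\frac{\mathcal K}{\eta n}\Big)\big(\mathrm{Gap}(a)+\mathrm{Gap}(\bar z)+\zeta\big)+\eta+\frac{962\,\iota\mathcal K}{n}+\zeta.$$

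For a parameter $\kappa\ge320$, used only in the analysis, define
$$\delta_\kappa=(20/\kappa)^{L/2},\qquad \omega=\kappa^2\mathcal K/N+\zeta.$$

**Lemma 2.** *Computing $\widehat{\mathrm{Gap}}(a;N)$ takes at most $6LN$ calls. For every $a\in Z$ and $\kappa\ge320$, with probability at least $1-4\delta_\kappa$,*
$$\big|\widehat{\mathrm{Gap}}(a;N)-\mathrm{Gap}(a)\big|\le\tfrac14\mathrm{Gap}(a)+C_1\omega.$$

*Remark.* Lemma 2 is where the two scales separate, since each call of Est freezes one player and sees only the other's constants. The threshold $R\ell^2/4$ makes the error probability of a trial proportional to its share $\ell$ of the budget. The budget itself therefore pays for the union bound, however many radii are tried.

**Theorem 1.** *Stage $s$ takes at most $13LN$ calls, where $N=2^s$. For every $\kappa\ge320$, conditionally on the earlier stages, with probability at least $1-9\delta_\kappa$,*
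$$\mathrm{Gap}(z^s)\le\tfrac14\mathrm{Gap}(z^{s-1})+C_3\,\omega.$$

**Theorem 2.** *Let $T\ge1$ and $S=\max\{0,\lfloor\log_2(T/(26L))\rfloor\}$. The first $S$ stages take at most $T$ calls, and for every $\tau\ge1$,*
$$\Pr\Big[\mathrm{Gap}(z^S)>C\Big(\frac{\tau L}{T}\Big(\frac{B_1^2}{\mu}+\frac{B_2^2}{\lambda}\Big)+\zeta\Big)\Big]\le2^{-L}\tau^{-L/4}.$$

The iterates do not depend on $T$ or on the constants in Assumption 2. We may therefore apply Theorem 2 with the most favorable admissible constants.

**SCSC problems.** The main result is the case $\zeta=0$.

**Corollary 1.** *Let $f$ be $\mu$-strongly convex in $x$ and $\lambda$-strongly concave in $y$, and let $\delta\in(0,1/2]$. With $L=\max\{8,\lceil\log_2(1/\delta)\rceil\}$, with probability at least $1-\delta$,*
$$\mathrm{Gap}(z^S)\le C\Big(\frac{B_1^2}{\mu}+\frac{B_2^2}{\lambda}\Big)\frac{\log(1/\delta)}{T}.$$
*With $L=8$, we have $\mathbb E\,\mathrm{Gap}(z^S)\le C\mathcal K/T$.*

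A standard two-point argument shows that knowing the constants would not improve these rates.

**Proposition 1.** *Fix $\mu,\lambda,B_1,B_2>0$, $\delta\le1/8$ and $T\ge\ln\frac1{4\delta}$. For every algorithm making $T$ calls, there is an SCSC instance with these constants on which the output has gap at least $\frac{\mathcal K}{64T}\ln\frac1{4\delta}$ with probability at least $\delta$.*

**Problems with mixed curvature.** Call $h$ *uniformly convex with degree $p\ge2$ and modulus $\bar\mu\ge0$* if the inequality of Definition 1 holds with its last bracket replaced by $\frac{\bar\mu}2\|w-w'\|^p$. Modulus zero means ordinary convexity.

**Corollary 2.** *Suppose Assumption 1 holds and $T\ge L$. Let every $f(\cdot,y)$ be uniformly convex with parameters $(p_1,\bar\mu)$, and every $-f(x,\cdot)$ with parameters $(p_2,\bar\lambda)$. Put $\theta_i=B_i\sqrt{L/T}$ and*
$$r_1=\min\{D_X,(\theta_1/\bar\mu)^{1/(p_1-1)}\},\qquad r_2=\min\{D_Y,(\theta_2/\bar\lambda)^{1/(p_2-1)}\},$$
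*where a zero modulus makes the second entry infinite. With probability at least $1-2^{-L}$,*
$$\mathrm{Gap}(z^S)\le C(\theta_1r_1+\theta_2r_2).$$

For example, on a convex and strongly concave problem the same algorithm achieves $O\big(B_1D_X\sqrt{L/T}+B_2^2L/(\bar\lambda T)\big)$.

*Remark.* The absolute constants in our proofs are very large, so the results concern complexity and make no claim about practical speed. We keep the almost sure gradient bounds of [17]; the later version [18] also allows sub-Gaussian gradients. The guarantees hold for each given budget and do not supply a stopping rule for a prescribed $\epsilon$.

## 4 Analysis

### 4.1 Proof of Lemma 1

Consider the $x$-player and drop the player labels. Let $\bar g_t=(H_t/H_{t+1})g_t$. Then $\|\bar g_t\|\le H_t$ and $\|g_t-\bar g_t\|\le H_{t+1}-H_t$.

The point $x_t$ attains
$$V_t=\min_{x\in X}\Big\{\langle m_t,x-a\rangle+\frac{H_t^2}{2\eta}\|x-a\|^2\Big\}.$$
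Strong convexity of this objective and $H_{t+1}\ge H_t$ give
$$V_{t+1}\ge V_t+\min_{x\in X}\Big\{\frac{H_t^2}{2\eta}\|x-x_t\|^2+\langle\bar g_t,x-a\rangle\Big\}\ge V_t+\langle\bar g_t,x_t-a\rangle-\frac\eta2.$$
This also holds when $H_t=0$, because then $m_t=\bar g_t=0$. Sum over $t$, bound $V_n$ by the objective at $u\in X$, and use $\sum_t\|g_t-\bar g_t\|\le B_1$. We obtain
$$\sum_{t<n}\langle g_t,x_t-u\rangle\le\frac{B_1^2\|u-a\|^2}{2\eta}+\frac{\eta n}2+B_1D_X.\tag{5}$$

Let $\nabla_t=\mathbb E_t g_t$ be the conditional mean, and put $\xi_t=\nabla_t-g_t$ and $c=1/384$. By Hoeffding's lemma, for each $b>0$ the process
$$\exp\Big(b\sum_{t<j}\langle\xi_t,x_t-a\rangle-\frac{b^2B_1^2}{2}\sum_{t<j}\|x_t-a\|^2\Big)$$
is a supermartingale. Take $b=2c\mu/B_1^2$ and apply Markov's inequality. Apply also the vector concentration bound to $\sum_t\xi_t$. With probability at least $1-3e^{-\iota}$,
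$$\sum_t\langle\xi_t,x_t-a\rangle\le c\mu\sum_t\|x_t-a\|^2+\frac{\iota B_1^2}{2c\mu},\qquad \Big\|\sum_t\xi_t\Big\|\le B_1\sqrt{8n\iota}.$$
Now use $\|x_t-a\|^2\le2\|x_t-u\|^2+2\|u-a\|^2$ and Young's inequality. On the same event, for all $u\in X$,
$$\sum_t\langle\xi_t,x_t-u\rangle\le\frac\mu2\sum_t\|x_t-u\|^2+3cn\mu\|u-a\|^2+\frac{5\iota B_1^2}{2c\mu}.\tag{6}$$

By (3),
$$f(x_t,y_t)-f(u,y_t)\le\langle\nabla_t,x_t-u\rangle-\frac\mu2\|x_t-u\|^2+\zeta_1.$$
Sum this over $t$, insert (5) and (6), and add the corresponding bound for the $y$-player. Write $\|z\|_M^2=\mu\|x\|^2+\lambda\|y\|^2$. Convexity of $\Phi(\cdot,u)$ and (4) show that, with probability at least $1-6e^{-\iota}$, for all $u\in Z$,
$$\Phi(\bar z,u)\le\Big(\frac1{128}+\frac{\mathcal K}{2\eta n}\Big)\|u-a\|_M^2+\eta+\frac{962\,\iota\mathcal K}{n}+\zeta.\tag{7}$$

Choose $u$ to maximize $\Phi(\bar z,\cdot)$. Applying (3) at each player's best response and using antisymmetry,
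$$\tfrac12\|u-a\|_M^2\le\Phi(\bar z,u)-\Phi(\bar z,a)+\zeta\le\mathrm{Gap}(\bar z)+\mathrm{Gap}(a)+\zeta.$$
Substituting this into (7) proves the lemma. ∎

### 4.2 Proof of Lemma 2

We analyze one call of Est. Let $h$ be $(\sigma,\zeta_h)$-convex on a set $\Omega$ of diameter $D$, with gradient bound $B$ and $\sigma D\le2B$. Fix a minimizer $w^*$, and define
$$h^*=h(w^*),\quad \Delta=h(a)-h^*,\quad d=\|a-w^*\|,\quad \theta=\frac{\kappa B}{\sqrt N},\quad r=\frac{4\theta}{\sigma}.$$

If $\theta r<\zeta_h$, increase $\kappa$ for this call until equality holds. This only decreases $\delta_\kappa$. We may thus assume $\zeta_h\le\theta r$, while in terms of the original $\kappa$,
$$\theta r\le4\kappa^2B^2/(\sigma N)+\zeta_h.\tag{8}$$
From (3) and $\sigma D\le2B$ we get
$$h(w)-h^*\ge\frac\theta r\|w-w^*\|^2\ \text{ whenever }\|w-w^*\|\ge r,\qquad\text{and}\qquad \frac D{\sqrt N}\le r.\tag{9}$$

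Call a radius $R$ *sufficient* if $\min_{\Omega\cap\mathcal B(a,R)}h\le h^*+\theta r$. The radius $D$ is sufficient, and so is any radius larger than a sufficient one.

**Lemma 3.** *Consider a run $\mathrm{NSG}(\Omega',\gamma,n)$. Let $u\in\Omega'$ and $A_t=\|w_t-u\|^2$. For every $j\le n$,*
$$\sum_{t<j}\langle g_t,w_t-u\rangle\le\frac B{2\gamma}\Big(\max_{t\le j}A_t-A_j\Big)+\frac{j\gamma B}2.$$

*Proof.* Nonexpansiveness of the projection gives
$$\langle g_t,w_t-u\rangle\le\frac{H_{t+1}}{2\gamma}(A_t-A_{t+1})+\frac{\gamma B}{2}.$$
Summation by parts gives
$$\sum_{t<j}H_{t+1}(A_t-A_{t+1})=\sum_{t<j}(H_{t+1}-H_t)(A_t-A_j).$$
The increments $H_{t+1}-H_t$ are nonnegative and sum to at most $B$. ∎

The next two lemmas bound the two ways in which a trial can go wrong. In both, $R\le D$ and $\ell=n/N\le1$ are the parameters of the trial, $\gamma=R/\sqrt N$, and $\rho=R\ell^2/4$.

**Lemma 4.** *If $R/2$ is not sufficient, the trial accepts with probability at most $2\ell/\kappa$.*

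*Proof.* Here $d>R/2\ge2\rho$. Every $w\in\Omega\cap\mathcal B(a,\rho)$ satisfies $h(w)-h^*>\theta r$. Together with (9), this gives
$$h(w)-h^*\ge\theta\|w-w^*\|\ge\theta d/2.$$

Assume $\gamma\le\rho$, since otherwise acceptance is impossible. Let $\nu$ be the first $t$ with $\|w_t-a\|>\rho-\gamma$, capped at $n$. Acceptance requires $\nu=n$.

Each step has length at most $\gamma$, so $w_t\in\mathcal B(a,\rho)$ for all $t\le\nu$. Hence $\|w_t-w^*\|^2$ varies by at most $4d\rho$ up to time $\nu$. Apply Lemma 3 with $u=w^*$ and $j=\nu$. Optional stopping and convexity yield
$$\frac{\theta d}2\,\mathbb E\nu\le\frac{2Bd\rho}{\gamma}+\frac{\gamma B}2\,\mathbb E\nu.$$
Since $\gamma B/2=R\theta/(2\kappa)\le\theta d/4$, we find
$$\mathbb E\nu\le\frac{8B\rho}{\gamma\theta}=\frac{2N\ell^2}{\kappa}.$$
Markov's inequality now gives $\Pr(\nu=n)\le2\ell/\kappa$. ∎

**Lemma 5.** *If $R\ell^5\ge2^{10}(d+r)$, the trial rejects with probability at most $3\ell/\kappa$.*

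*Proof.* Define
$$q=\frac{\rho}{8\gamma}=\frac{\sqrt N\ell^2}{32},\qquad \alpha=\frac{\theta q\gamma}{r},\qquad v=\frac\alpha B,\qquad \Lambda=vq=\frac{\kappa R\ell^4}{2^{10}r}.$$
The hypothesis gives $q\gamma\ge d+r$ and $\Lambda\ge\kappa/\ell$. By (9) we have $\gamma\le r$, so $q\ge1$. Also $v\le\sigma D/(128B)\le1$.

Write $d_t=\|w_t-w^*\|$, $e_t=(w_t-w^*)/d_t$ and $\tilde g_t=g_t/H_{t+1}$. Let $\beta_t=\mathbb E_t(H_{t+1}-H_t)$.

*Drift.* Suppose $d_t>q\gamma$. Convexity and (9) give $\mathbb E_t\langle g_t,e_t\rangle\ge\alpha$. Since $\|g_t-H_t\tilde g_t\|\le H_{t+1}-H_t$, it follows that
$$H_t\,\mathbb E_t\langle\tilde g_t,e_t\rangle\ge\alpha-\beta_t.$$
We claim that
$$\mathbb E_t\langle\tilde g_t,e_t\rangle\ge v-2\beta_t/\alpha.$$
If $\beta_t<\alpha$, this follows from $0<H_t\le B$ and $\alpha\le B$. If $\beta_t\ge\alpha$, the right side is at most $-1$, while $\|\tilde g_t\|\le1$.

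Next,
$$d_{t+1}\le\frac{d_{t+1}^2+d_t^2}{2d_t}\le d_t-\gamma\langle\tilde g_t,e_t\rangle+\frac{\gamma^2}{2d_t},$$
and $\gamma/(2d_t)\le1/(2q)\le v/2$. For all $t$, define $\xi_t=\mathbb E_t\langle\tilde g_t,e_t\rangle-\langle\tilde g_t,e_t\rangle$. We have shown that
$$\frac{d_{t+1}-d_t}{\gamma}\le\xi_t-\frac v2+\frac{2\beta_t}\alpha\qquad\text{whenever }d_t>q\gamma.\tag{10}$$

*Bias.* Since $\mathbb E\sum_t\beta_t\le B$, Markov's inequality gives $\sum_t2\beta_t/\alpha\le q$, except with probability at most $2/\Lambda$.

*Noise.* Split the $n$ steps into consecutive blocks of length $k=\lceil4q/v\rceil\le5q/v$, where the last block may be shorter. The number of blocks is at most $256\Lambda\ell^{-3}+1$.

Within a block, all partial sums of $\xi_t$ from its start have absolute value at most $q$, except with probability $2e^{-q^2/(2k)}\le2e^{-\Lambda/10}$. The probability that some block fails is therefore at most
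$$514\Lambda\ell^{-3}e^{-\Lambda/10}\le\Lambda^4e^{-\Lambda/10}\le1/\Lambda.$$
Here we used $\ell^{-1}\le\Lambda/\kappa$ and $\Lambda\ge\kappa\ge320$. If no block fails, then for all $i\le j$,
$$\sum_{t=i}^{j-1}\xi_t\le3q+\frac{q(j-i)}k\le3q+\frac{v(j-i)}4.$$

*Conclusion.* Assume that both the bias and the noise bounds hold. Fix $j\ge1$, and let $i-1$ be the last index below $j$ with $d_{i-1}\le q\gamma$. It exists because $d_0=d\le q\gamma$.

Then $d_i\le2q\gamma$. Summing (10) over $i\le t<j$ gives $d_j\le d_i+4q\gamma\le6q\gamma$. Hence
$$\gamma+\|w_j-a\|\le\gamma+d_j+d\le8q\gamma=\rho,$$
and the trial accepts. The total failure probability is at most $3/\Lambda\le3\ell/\kappa$. ∎

**Lemma 6.** *With probability at least $1-5/\kappa$, a search outputs a sufficient radius $R\le2^{31}(d+r)$.*

*Proof.* Say that a trial *errs* if it accepts in the situation of Lemma 4 or rejects in the situation of Lemma 5. Given the past, a trial errs with probability at most $5\ell/\kappa$. The values of $\ell$ over all executed trials sum to at most one. So no trial errs, except with probability at most $5/\kappa$.

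Assume that no trial errs. Then the current radius is always sufficient. Define
$$\ell^*(R)=\big(2^{10}(d+r)/R\big)^{1/5}.$$
The inequality $\ell\le2\ell^*(R)$ holds throughout the search. It holds initially by (9). Afterwards, $\ell$ doubles only when $\ell<\ell^*(R)$, and halving $R$ increases $\ell^*(R)$.

Let $(R,\ell)$ be the final state. The rejected trials used a fraction less than $\ell$ of the budget. The accepted trials had distinct radii $2^jR$ with $j\ge1$, so they used a fraction at most
$$2\ell^*(R)\sum_{j\ge1}2^{-j/5}\le14\ell^*(R).$$
The next trial would exceed the budget, so $1<2\ell+14\ell^*(R)\le18\ell^*(R)$. Since $18^5<2^{21}$, we conclude that $R\le2^{31}(d+r)$. ∎

*Completing the proof of Lemma 2.* Each line of Algorithm 2 uses at most $LN$ calls, which gives the call count.

The probability that at least half of the $L$ searches fail is at most $2^L(5/\kappa)^{L/2}=\delta_\kappa$. Otherwise, the median lies between two successful outputs. It is then sufficient and satisfies $R\le2^{31}(d+r)$. Condition on such an $R$.

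In Line 2, let $u$ minimize $h$ over $\Omega\cap\mathcal B(a,R)$. Lemma 3 gives
$$\frac1n\sum_t\langle g_t,w_t-u\rangle\le\frac{2RB}{\sqrt n}\le R\theta.$$
By Azuma–Hoeffding, replacing each $g_t$ by its conditional mean adds at most $R\theta$, except with probability $e^{-L\kappa^2/8}$. Convexity then gives
$$0\le h(\bar w)-h^*\le\theta r+2R\theta.$$

In Line 3, the function $t\mapsto h(\bar w+t(a-\bar w))$ is convex and Lipschitz. It is therefore the integral of any selection of its subgradients. So each term $\langle g_i,a-\bar w\rangle$ has conditional mean $h(a)-h(\bar w)$ and absolute value at most $BR$. The average is within $R\theta$ of this mean, except with probability $2e^{-L\kappa^2/2}$.

These two failure probabilities sum to at most $\delta_\kappa$. By (9), $\theta d\le\theta r+\sqrt{\Delta\theta r}$. Thus, with probability at least $1-2\delta_\kappa$, Young's inequality gives
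$$|\mathrm{Est}-\Delta|\le\theta r+3\cdot2^{31}\theta(d+r)\le\frac\Delta4+C\theta r.$$
Apply this bound to both players, and add the results using (2) and (8). ∎

### 4.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* A stage makes at most two gap estimates and one inner run, for at most $13LN$ calls.

Apply Lemma 2 to each estimate and Lemma 1 with $\iota=L\kappa^2$, each conditionally on the past. Since $6e^{-\iota}\le\delta_\kappa$, all applicable conclusions hold with probability at least $1-9\delta_\kappa$. We work on this event. Write $\Delta=\mathrm{Gap}(a)$ and $\Delta'=\mathrm{Gap}(\bar z)$, and let $C_2=\max\{4C_1,2^{16}\}$.

Whenever Line 4 is reached, it selects the point with the smaller estimate. Lemma 2 then gives
$$\mathrm{Gap}(z^s)\le\tfrac53\min\{\Delta,\Delta'\}+\tfrac83C_1\omega.\tag{11}$$
If $\Delta<C_2\omega$, the theorem follows, either from (11) or because the stage keeps $a$.

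Now suppose $\Delta\ge C_2\omega$. Then $\Delta/2\le\hat\Delta\le3\Delta/2$, so the inner loop runs with $\Delta/64\le\eta\le3\Delta/64$. Moreover,
$$\frac{\mathcal K}{\eta n}\le\frac{64\omega}\Delta\le\frac1{64},\qquad \frac{962\,\iota\mathcal K}n+2\zeta\le962\,\omega\le\frac\Delta{64}.$$
Lemma 1 therefore yields
$$\Delta'\le\frac{\Delta+\Delta'}{32}+\frac\Delta{16},$$
and hence $\Delta'\le\Delta/8$. Substituting into (11) completes the proof. ∎

*Proof of Theorem 2.* The first $S$ stages use at most $26L(2^S-1)\le T$ calls. Also $2^S>T/(52L)$.

At stage $s=S-j$, apply Theorem 1 with $\kappa=320\sqrt\tau\,2^{j/4}$. Since $L\ge8$, the total failure probability is at most
$$9\cdot4^{-L}\tau^{-L/4}\sum_{j\ge0}2^{-jL/8}\le2^{-L}\tau^{-L/4}.$$
On the complementary event, unroll the recursion and use (4):
$$\mathrm{Gap}(z^S)\le2\mathcal K4^{-S}+C_3\sum_{j=0}^{S-1}4^{-j}\big(320^2\tau\,2^{3j/2}\mathcal K2^{-S}+\zeta\big)\le C\big(\tau\mathcal K2^{-S}+\zeta\big).$$
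The bound $2^{-S}<52L/T$ finishes the proof. ∎

### 4.4 Proofs of the corollaries and the lower bound

*Proof of Corollary 1.* Set $\zeta=0$ in Theorem 2. The probability bound is the case $\tau=1$. For $L=8$, the tail bound $2^{-8}\tau^{-2}$ is integrable, which gives the bound in expectation. ∎

*Proof of Corollary 2.* We verify Assumption 2 with $\mu=\theta_1/r_1$ and $\zeta_1=\theta_1r_1/2$. Consider two points of $X$ at distance $d$.

If $d\le r_1$, then $\mu d^2/2\le\zeta_1$, so convexity implies the inequality of Definition 1. If $d>r_1$, then $r_1<D_X$ and $\mu=\bar\mu r_1^{p_1-2}$. In this case $\bar\mu d^{p_1}\ge\mu d^2$, so uniform convexity implies it.

It remains to check the diameter condition. If $r_1=D_X$, then $\mu D_X=\theta_1\le B_1$. Otherwise $\mu D_X\le\bar\mu D_X^{p_1-1}\le2B_1$. The last step follows by adding the two subgradient inequalities of uniform convexity at points a distance $D_X$ apart.

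Treat the $y$-player in the same way. Since $B_1^2L/(\mu T)=\theta_1r_1$, Theorem 2 with $\tau=1$ gives the claim. ∎

*Proof of Proposition 1.* By symmetry, assume $B_1^2/\mu\ge\mathcal K/2$. Take $X=[-\frac{B_1}{2\mu},\frac{B_1}{2\mu}]$ and $Y=[-\frac{B_2}\lambda,\frac{B_2}\lambda]$. Define
$$f_\pm(x,y)=\frac\mu2x^2\mp\frac{bB_1}2x-\frac\lambda2y^2,\qquad b^2=\frac1{4T}\ln\frac1{4\delta}\le\frac14.$$
The oracle returns $(\mu x-B_1\xi/2,\,-\lambda y)$, where $\xi\in\{-1,1\}$ has mean $\pm b$. All assumptions hold.

The Kullback–Leibler divergence between the two transcripts is at most $Tb\ln\frac{1+b}{1-b}\le4Tb^2$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ [16, Chapter 2]. The output $\hat x$ therefore satisfies
$$\Pr\nolimits_+(\hat x\le0)+\Pr\nolimits_-(\hat x>0)\ge\tfrac12e^{-4Tb^2}=2\delta.$$
One of these probabilities is at least $\delta$. The optimal $x$ is $\pm bB_1/(2\mu)$, so on the corresponding event the gap is at least
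$$\frac{b^2B_1^2}{8\mu}\ge\frac{\mathcal K}{64T}\ln\frac1{4\delta}.\qquad∎$$

## References

[1] Y. Carmon and O. Hinder. Making SGD parameter-free. In *COLT*, 2022.

[2] A. Cutkosky. Artificial constraints and hints for unbounded online learning. In *COLT*, 2019.

[3] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

[4] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[5] E. Hazan and S. Kale. Beyond the regret minimization barrier: an optimal algorithm for stochastic strongly-convex optimization. In *COLT*, 2011.

[6] Y. Ji, G. Lan, and J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

[7] A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.

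[8] S. Ke, S. Mei, and J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.

[9] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

[10] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

[13] S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. In *ICML*, 2020.

[14] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

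[15] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9:14–29, 1969.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] Y. Yan, Y. Xu, Q. Lin, W. Liu, and T. Yang. Sharp analysis of simple restarted stochastic gradient methods for min-max optimization. 2019.

[18] Y. Yan, Y. Xu, Q. Lin, W. Liu, and T. Yang. Optimal epoch stochastic gradient descent ascent methods for min-max optimization. In *NeurIPS*, 2020. arXiv:2002.05309.
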